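# A sharp network-size law for the stepsize of a discrete-time primal-dual algorithm for distributed constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combination of the Wang–Elia consensus dynamics with the Arrow–Hurwicz–Uzawa method is known to be semiglobally exponentially stable. This paper asks whether its stepsize can be independent of the number $n$ of agents when the local data, the local initial states, and the spectral gap are uniformly controlled. It cannot: one inactive quadratic constraint suffices to cause divergence on bounded-degree expanders. The largest safe stepsize is shown to be $n^{-\alpha+o(1)}$, where $\alpha$ depends only on the largest weighted degree $\delta$. The exponent equals $1/4$ if and only if $\delta\le1/6$, is at most $1/3$ for $\delta\le1/2$, and jumps to $1/2$ for $\delta>1/2$. Halving one gain of the algorithm reduces the loss to a power of $\log n$, and no milder reduction does.

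**Keywords:** Distributed constrained optimization · Primal-dual algorithms · Semiglobal stability · Peaking · Scalability

## 1 Introduction

### 1.1 Problem overview

Consider $n\ge2$ agents that cooperate to solve

$$\min_{\theta\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_i(\theta)\qquad\text{subj. to}\quad g_i(\theta)\le0,\quad i=1,\dots,n,\tag{1}$$

where agent $i$ knows $f_i:\mathbb R^d\to\mathbb R$ and $g_i=(g_{ij})_j:\mathbb R^d\to\mathbb R^m$. Absent constraints are represented by the constant $-1$. Let $K$ be the weighted Laplacian of the network, and put

$$\ell_i(x_i,\lambda_i)=f_i(x_i)+\lambda_i^\top g_i(x_i),\qquad \Phi(x,\lambda)=(\nabla_{x_i}\ell_i(x_i,\lambda_i))_i,\qquad g(x)=(g_i(x_i))_i.$$

We study the iteration

$$\begin{aligned}x^{t+1}&=(I-K)x^t-bKz^t-\gamma\Phi(x^t,\lambda^t),\\ z^{t+1}&=z^t+bKx^t,\\ \lambda^{t+1}&=\max\{0,\lambda^t+\gamma g(x^t)\},\end{aligned}\tag{2}$$

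with stepsize $\gamma>0$ and gain $b\in(0,1]$.

For $b=1$, this is the algorithm of Ren, Bin, Notarnicola and Parisini [1], applied to the data $f_i/n$ and $g_i/\sqrt n$, with multipliers $\lambda_i/\sqrt n$. The normalization keeps the centralized dynamics fixed as $n$ grows. Indeed, identical agents with identical initial states all run the Arrow–Hurwicz–Uzawa method with stepsize $\gamma$.

In [1], the network is viewed as a fast parasitic dynamics that can be ignored once $\gamma$ is small. One would then expect the required smallness to be set by the speed of the network, that is, by its spectral gap. We ask whether this is so: *does one stepsize work on all well-connected networks, whatever their size?*

### 1.2 Related Works

The network dynamics in (2) comes from [3], and its unconstrained version is analyzed in [4]. Semiglobal exponential stability of the centralized constrained method is proved in [2], together with a counterexample to global convergence. An augmented variant is treated in [5]. Reference [1] covers the distributed case. Its explicit stepsize bound is $O(1/n)$ on Problem (3) below (see the constant $\bar\gamma_{18}$ there). Recently, [6] extended semiglobal convergence to generalized Nash equilibrium problems. These works give sufficient conditions, and do not show that any dependence on $n$ is necessary. Other algorithms obtain network-independent stepsizes through proximal steps [7], or handle nonlinear constraints by backtracking [8].

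The obstruction found here is a form of the peaking phenomenon of Sussmann and Kokotović [9], with the network size in the role of the high gain. The remedy is related to the serial consensus of Hansson and Tegling [10], where real poles yield size-independent sup-norm bounds for linear vehicle formations.

Several tools are borrowed. The reduction of the $\ell^p$ numerical range of a Laplacian to two points is due to Liskevich and Perelmuter [11]; see also [12]. Their sector of analyticity accounts for the value $1/4$ in the continuous-time limit. The curves (6) are modeled on the $\ell^p$ spectra of homogeneous trees [13]. Bounding transients from below through approximate eigenvectors is classical [14]. Lyapunov functions with a primal-dual cross term are used in [2, 6].

### 1.3 Contribution

We determine the exact power of $n$ by which the stepsize must decrease. The sufficient condition (Theorem 1) allows nonconvex local costs and nonunique multipliers. The matching divergence result (Theorem 2) uses one fixed scalar problem,

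$$f_i(\theta)=\tfrac12\theta^2\ \text{ for all }i,\qquad g_1(\theta)=\tfrac12(\theta^2-1),\qquad\text{no other constraint}.\tag{3}$$

Every agent starts at a feasible point with zero multiplier. From such a point, the centralized method converges for every $\gamma\in(0,2)$. Thus, although the loss of global convergence is already a centralized phenomenon, decentralization adds a polynomial loss of its own. The same two theorems show that this polynomial loss disappears exactly when $b\le1/2$.

### 1.4 Notation

For $v=(v_1,\dots,v_n)$ with entries in a Euclidean space, let $\|v\|_p=(\frac1n\sum_i|v_i|^p)^{1/p}$ and $\|v\|_\infty=\max_i|v_i|$. For $p\ge2$, one has $\|v\|_2\le\|v\|_p\le\|v\|_\infty\le n^{1/p}\|v\|_p$. We write $\|\cdot\|=\|\cdot\|_2$, with inner product $\langle\cdot,\cdot\rangle$, and use the same symbols for induced norms. The induced $p$-norm of a real $n\times n$ matrix does not depend on the Euclidean space in which the entries lie [15].

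We set $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and denote the pseudoinverse of $K$ by $K^\dagger$. A superscript $+$ denotes the next iterate, and $\Delta$ the one-step increment.

## 2 Main Results

Section 2.1 lists the assumptions, Section 2.2 describes the equilibria, Section 2.3 defines the exponent, and Section 2.4 states the theorems.

### 2.1 Standing Assumptions

Fix $\mu,h\in(0,1/2]$, $L,R\ge1$, and $m\ge1$, all independent of $n$.

**Assumption 1.** The function $\frac1n\sum_if_i$ is $\mu$-strongly convex, every $g_{ij}$ is convex, and all $\nabla f_i$ and $\nabla g_{ij}$ are $L$-Lipschitz. There is a pair $(\theta^\star,\lambda^\circ)$ such that, with $x^\star=\mathbf 1\otimes\theta^\star$,

$$\sum_i\Phi_i(x^\star,\lambda^\circ)=0,\qquad\lambda^\circ\ge0,\qquad g(x^\star)\le0,\qquad\langle\lambda^\circ,g(x^\star)\rangle=0,\tag{4}$$

and $|\nabla f_i(\theta^\star)|$, $|\nabla g_{ij}(\theta^\star)|$, $|\lambda_i^\circ|$ are all at most $L$.

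**Assumption 2.** Each function $g_{ij}$ either satisfies $g_{ij}(\theta^\star)\le-h$ or is a constraint of at least $hn$ agents.

For a single problem, Assumption 2 holds with $h=1/n$. For a family of problems, it prevents a few agents from having to balance the gradients of the whole network, which can require multipliers of order $n$ on any graph. Problem (3) satisfies both assumptions, as well as those of [1].

**Assumption 3.** The matrix $K$ is the Laplacian of a connected undirected graph with positive weights. It satisfies $K_{ii}\le\delta$ for all $i$, and its nonzero eigenvalues lie in $[\sigma,1-\sigma]$, where $\delta\in(0,1)$ and $\sigma\in(0,1/4]$.

Every network allowed in [1] satisfies Assumption 3 for some $\delta$ and $\sigma$. The case $\delta=1/2$ corresponds to lazy weights.

### 2.2 Optimality and Equilibria

Write $u=(x,z,\lambda)$. As in [1, Lem. 1], the equilibria of (2) form the set

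$$\mathcal A=\{(x^\star,z,\lambda):\ \lambda\ge0,\ \langle\lambda,g(x^\star)\rangle=0,\ bKz+\gamma\Phi(x^\star,\lambda)=0\}.\tag{5}$$

This is a polyhedron, and by (4) it contains $u^\circ=(x^\star,-\frac\gamma bK^\dagger\Phi(x^\star,\lambda^\circ),\lambda^\circ)$. We denote the $\|\cdot\|$-distance to it by $|u|_{\mathcal A}$. Initial conditions are bounded agent by agent:

$$\Xi_R=\{u:\ \lambda\ge0\ \text{ and }\ |x_i-\theta^\star|,|z_i|,|\lambda_i|\le R\ \text{ for all }i\}.$$

### 2.3 The Critical Exponent

Let $\omega=e^{\mathrm i\pi/3}$ and

$$\chi_s(a,\xi)=1-\frac{\cosh(sa+\mathrm i\xi)}{\cosh a}.\tag{6}$$

Call $s\in[0,1]$ *admissible for $\delta$* if

$$|1-\delta\omega\chi_s(a,\xi)|\le1\qquad\text{for all }a\ge0,\ \xi\in\mathbb R.\tag{7}$$

For $\delta\le1/2$, the admissible set is closed. It contains $0$, because $\delta\chi_0\in[0,1]$ and $|1-\omega k|^2=1-k+k^2$ for real $k$. Let $s(\delta)$ be its largest element, and define

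$$\alpha(\delta)=\frac{1-s(\delta)}2\quad\text{if }\delta\le\tfrac12,\qquad\alpha(\delta)=\frac12\quad\text{if }\delta>\tfrac12.$$

**Lemma 1.** *If $\delta\le1/6$, then $\alpha(\delta)=1/4$. If $1/6<\delta\le1/2$, then $1/4<\alpha(\delta)\le1/3$.*

*Proof.* See Appendix A. ∎

### 2.4 Stability and Instability Results

**Theorem 1.** *Let either $b=1$ and $\alpha=\alpha(\delta)$, or $b\le1/2$ and $\alpha=0$. There are $c,C>0$, depending only on $\mu,h,L,R,m,b$, with the following property. If Assumptions 1–3 hold and*

$$0<\gamma\le c\Big(\frac\sigma{\log n}\Big)^4n^{-\alpha},\tag{8}$$

*then there is $\nu\in(0,1)$ such that every solution of (2) from $\Xi_R$ satisfies*

$$|u^t|_{\mathcal A}\le5\nu^t|u^0|_{\mathcal A}\quad\text{for all }t,\qquad\sum_{t\ge0}\|x^t-x^\star\|^2\le\frac C\gamma.\tag{9}$$

**Theorem 2.** *Let $\delta\in(0,1)$. Let either $b=1$ and $0<\beta<\alpha(\delta)$, or $\frac12<b<1$ and $0<\beta<\frac12-\frac1{4b}$. There are $\sigma,\gamma_0>0$ and, for every sufficiently large $n$, a network on $n$ agents such that:*

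1. *Assumption 3 holds, and the number of neighbors of each agent is bounded independently of $n$.*
2. *For every $\gamma\in[n^{-\beta},\gamma_0]$, Algorithm (2) applied to Problem (3) has a solution with $\|x^0\|_\infty\le1$, $\|z^0\|_\infty\le1$, $\lambda^0=0$, and $|x_1^t|\to\infty$.*

The proofs are given in Sections 3 and 4. For $b=1$, let $\gamma^\star(n,\delta,\sigma)$ be the supremum of all $\bar\gamma$ such that $x^t\to x^\star$ whenever $0<\gamma<\bar\gamma$, $u^0\in\Xi_R$, and Assumptions 1–3 hold. Since Assumption 3 weakens as $\sigma$ decreases, the two theorems give the following law.

**Corollary 1.** *If $\sigma_n\to0$ and $\log(1/\sigma_n)=o(\log n)$, then*

$$\gamma^\star(n,\delta,\sigma_n)=n^{-\alpha(\delta)+o(1)}.$$

*Remark 1.* The gap $\sigma$ in Theorem 2 is independent of $n$ but depends on $\beta$. This is why $\sigma_n$ tends to zero, arbitrarily slowly, in Corollary 1. The rate $\nu$ in (9) may depend on the problem, the network, and $\gamma$, while the other constants in (9) do not. Unlike [1], Theorem 1 assumes globally Lipschitz gradients, so the law concerns constraints of at most quadratic growth.

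## 3 Stability Analysis

This section proves Theorem 1. A mean-square Lyapunov function decreases as long as no single agent reaches a size comparable to $1/\gamma$. An $\ell^p$ small-gain argument shows that this never happens.

Throughout the section and Appendices B and C, the letters $c,C$ denote positive constants depending only on $\mu,h,L,R,m,b$. We set $p=1/\alpha\in[2,\infty]$ and $\Theta=\sigma^{-1}\log n>1$.

### 3.1 The Network Dynamics

For $\gamma=0$, the pair $(x,z)$ evolves under

$$A=I-M\otimes K,\qquad M=\begin{bmatrix}1&b\\-b&0\end{bmatrix}.$$

**Lemma 2.** *One has $\sum_{t\ge0}\|A^t\Pi\|_p\le C\Theta^2$ and $\|K^\dagger\|_p+\|K^\dagger\|_\infty\le C\Theta$.*

*Proof.* The matrix $I-K$ is doubly stochastic. Hence, in both norms, $(I-K)^t\Pi$ is bounded by $\min\{2,\sqrt ne^{-\sigma t}\}$. Summing over $t$ gives the second claim. For the first, it suffices to prove

$$\|A^t\Pi\|_p\le C(t+1)\min\{1,\sqrt ne^{-c\sigma t}\}.\tag{10}$$

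If $b\le1/2$, then $M$ has real eigenvalues $\omega_\pm\in(0,1)$. The matrices $P_\pm=I-\omega_\pm K$ are doubly stochastic, and $\|P_\pm\Pi\|\le e^{-c\sigma}$. After triangularizing $M$, the nonzero blocks of $A^t$ are $P_\pm^t$ and a fixed multiple of $K\sum_{j<t}P_+^jP_-^{t-1-j}$. This gives (10).

If $b=1$, diagonalizing $M$ reduces $A$ to $P=I-\omega K$ and its conjugate. Since $\|P\Pi\|^2\le1-\sigma(1-\sigma)$, it remains to show $\|P^t\|_p\le C(t+1)$. This is clear for $p=2$, so let $\delta\le1/2$ and $s=s(\delta)=1-2/p$.

Take $v\in\mathbb C^n$ with nonzero entries and $\sum_i|v_i|^p=1$, and put $v_i^\sharp=|v_i|^{p-2}\bar v_i$. If $|v_i/v_j|=e^{2a/p}\ge1$ and $\xi=\arg(v_j/v_i)$, expansion gives

$$(v_i-v_j)(v_i^\sharp-v_j^\sharp)=(|v_i|^p+|v_j|^p)\chi_s(a,\xi).$$

Moreover,

$$\sum_i(Kv)_iv_i^\sharp=\sum_{i<j}|K_{ij}|(v_i-v_j)(v_i^\sharp-v_j^\sharp),\qquad\sum_{i<j}|K_{ij}|(|v_i|^p+|v_j|^p)\le\delta.$$

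So $\sum_i(Kv)_iv_i^\sharp$ is a convex combination of $0$ and points $\delta\chi_s(a,\xi)$. By (7), $|\sum_i(Pv)_iv_i^\sharp|\le1$.

Hölder's inequality and continuity now give $\|(\zeta-P)v\|_p\ge(|\zeta|-1)\|v\|_p$ for all $v$. Cauchy's formula on the circle $|\zeta|=1+1/(t+1)$ yields $\|P^t\|_p\le e(t+1)$. ∎

### 3.2 The Optimization Dynamics

Decompose $x_i-\theta^\star=y+e_i$, where $e=\Pi x$. Let $R_0=5(3R+L+1)$. For $\varepsilon>0$, consider the condition

$$|y|\le R_0,\qquad\gamma(\|e\|_\infty+\|z\|_\infty+\|\lambda\|_\infty)\le\varepsilon.\tag{11}$$

With $\ell(x,\lambda)=\frac1n\sum_i\ell_i(x_i,\lambda_i)$ and any $u^\star\in\mathcal A$, define

$$\begin{aligned}H(u)&=\tfrac12\langle x,Kx\rangle+b\langle z,Kx\rangle+\gamma\big(\ell(x,\lambda)-\ell(x^\star,\lambda)\big),\\ V_{u^\star}(u)&=\tfrac12\|u-u^\star\|^2+\tfrac{1+\sigma}2H(u)-\tfrac14\langle x,(2K-b^2K^2)x\rangle.\end{aligned}$$

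**Lemma 3.** *Let $\gamma\le\varepsilon\le c\sigma^2$, with $c$ small enough, and let $\lambda\ge0$. Then $V_{u^\star}(u)\ge\frac1{10}\|u-u^\star\|^2$. If $u$ satisfies (11), then also $V_{u^\star}(u)\le2\|u-u^\star\|^2$ and $V_{u^\star}(u^+)\le V_{u^\star}(u)-Q(u)$, where*

$$Q(u)=\frac{\gamma\mu}4|y|^2+\frac{\sigma^2}8\big(\|e\|^2+\|\Delta x\|^2\big)+\frac14\|\Delta\lambda\|^2+\gamma|\langle\lambda^+,g(x^\star)\rangle|.$$

*Proof.* See Appendix B. ∎

### 3.3 Interconnection of the Two Dynamics

Set $\varepsilon=c_1\Theta^{-2}$. We first choose $c_1$ small, and then choose the constant in (8) small relative to $c_1$. The constants $C$ below depend on neither choice. In particular, $\gamma\le\varepsilon$ and $\varepsilon\Theta\le1$. Moreover, every $u^0\in\Xi_R$ satisfies (11) and $\|u^0-u^\circ\|\le R_0/5$.

We prove by induction that (11) holds at all times. Suppose it holds for $t\le T$. Lemma 3 with $u^\star=u^\circ$ gives

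$$\|u^t-u^\circ\|\le R_0\quad(t\le T+1),\qquad\gamma\sum_{t\le T}|y^t|^2\le C.\tag{12}$$

Put $E_i=(\sum_{t\le T}|e_i^t|^2)^{1/2}$.

**Lemma 4.** *Under the induction hypothesis, every agent satisfies*

$$\max_{t\le T+1}|\lambda_i^t|\le C(1+\gamma E_i^2),\qquad\Big(\sum_{t\le T}|\Delta\lambda_i^t|^2\Big)^{1/2}\le C(1+\varepsilon E_i).$$

*Proof.* See Appendix C. ∎

Measure $z$ from its quasi-steady state by setting

$$w=\Big(e,\ \Pi z+\frac\gamma bK^\dagger\Phi(x^\star,\lambda)\Big).$$

If $J$ denotes the Jacobian of $g$ at $x^\star$, then (2) gives

$$w^{t+1}=Aw^t+\Pi v^t,\qquad v^t=\Big(\gamma\Phi(x^\star,\lambda^t)-\gamma\Phi(x^t,\lambda^t),\ \frac\gamma bK^\dagger J^\top\Delta\lambda^t\Big).$$

For a finite sequence, let $[v]$ be the $\|\cdot\|_p$-norm of the vector with entries $(\sum_t|v_i^t|^2)^{1/2}$. We use $t\le T$ for $v$ and $t\le T+1$ for $w$.

To bound the first component of $v$, let $\bar\lambda_i=1+\max_{t\le T}|\lambda_i^t|$. By (11), $\gamma\bar\lambda_i\le2\varepsilon$. Multiplying this by the first bound of Lemma 4 gives $\gamma\bar\lambda_i^2\le C(1+\varepsilon^2E_i^2)$. The first component of $v_i^t$ is at most $C\gamma\bar\lambda_i(|y^t|+|e_i^t|)$. By (12), its $\ell^2$ norm in time is therefore at most

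$$C(\sqrt\gamma\,\bar\lambda_i+\varepsilon E_i)\le C(1+\varepsilon E_i).$$

By Lemmas 2 and 4, the second component contributes at most $C\gamma\Theta(1+\varepsilon[w])$ to $[v]$. Thus $[v]\le C(1+\varepsilon[w])$.

Since $\|w^0\|_\infty\le C$, variation of constants and Lemma 2 give $[w]\le C\Theta^2(1+\varepsilon[w])$. For small $c_1$, it follows that $[w]\le C\Theta^2$. Hence

$$E_i+|w_i^{T+1}|\le C\Theta^2n^\alpha\qquad\text{for all }i.$$

Let $\eta=\gamma\Theta^2n^\alpha\le1$. We obtain $\gamma\|e^{T+1}\|_\infty\le C\eta$, and Lemma 4 gives $\gamma\|\lambda^{T+1}\|_\infty\le C(\gamma+\eta^2)\le C\eta$. The mean of $z$ is constant in time, so the definition of $w$ and Lemma 2 also give $\gamma\|z^{T+1}\|_\infty\le C\eta$. By (8), the sum of these three bounds is at most $\varepsilon$. Together with (12), this proves (11) at time $T+1$.

### 3.4 The Exponential Bound

The second estimate in (9) follows by summing the inequality of Lemma 3, since $Q(u)\ge c\gamma\|x-x^\star\|^2$.

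For the first, let $C'$ denote constants that may depend on the problem, $K$, and $\gamma$, but not on $t$ or $u^0\in\Xi_R$. Hoffman's lemma [16] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear relations. Applied to (5), it gives

$$|u|_{\mathcal A}\le\|x-x^\star\|+C'\big(\|bKz+\gamma\Phi(x^\star,\lambda)\|+|\langle\lambda,g(x^\star)\rangle|\big).$$

By (2) and (11), the first residual is at most $\|\Delta x\|+C\|x-x^\star\|$. The second is at most $|\langle\lambda^+,g(x^\star)\rangle|+C'\|\Delta\lambda\|$, and $\lambda^+$ is bounded by (12). Hence $|u^t|_{\mathcal A}^2\le C'Q(u^t)$.

Let $V=\min_{u^\star\in\mathcal A}V_{u^\star}$. Along the solution, Lemma 3 gives $\frac1{10}|u|_{\mathcal A}^2\le V(u)\le2|u|_{\mathcal A}^2$ and $V(u^+)\le(1-\frac1{2C'})V(u)$. Since $\sqrt{20}<5$, Theorem 1 follows. ∎

## 4 Instability Analysis

This section proves Theorem 2. We build a network that focuses bounded initial data on agent 1, whose multiplier then becomes very large. This alone does not prove divergence, since the solution might lie on a stable manifold. The last step excludes that possibility for some initial condition.

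Here and in Appendix D, constants depend only on $b,\delta,\beta$, and $n$ is sufficiently large. We take $\gamma_0\le1/2$, and $\|\cdot\|_\infty$ denotes the largest modulus of a scalar entry.

### 4.1 Preliminary Definitions

Let $\omega=(1+\mathrm i\sqrt{4b^2-1})/2$. This is an eigenvalue of $M$, and it equals $e^{\mathrm i\pi/3}$ for $b=1$. We choose $s\in(0,1-2\beta)$, $a>0$, and $\xi$ such that $k=\delta\chi_s(a,\xi)$ satisfies

$$|1-\omega k|>1,\qquad\delta\Big(1+\frac1{\cosh a}\Big)<1.\tag{13}$$

Such a choice exists in each case.

- If $b=1$ and $\delta\le1/2$, take any $s\in(s(\delta),1-2\beta)$ and a point with $a>0$ at which (7) fails.
- If $b=1$ and $\delta>1/2$, take any $s\in(0,1-2\beta)$ and $\xi=\pi$. Choose $a$ slightly above the positive root of $\delta(1+1/\cosh a)=1$. Then $k=\delta(1+\cosh(sa)/\cosh a)>1$.
- If $b<1$, we may decrease $\delta$ so that $\delta\le1/2$. Take $s\in(\frac1{2b},1-2\beta)$ and use (20) in Appendix A.

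Put $q=e^{2a}$ and $\alpha_1=(1-s)/2>\beta$. Fix $\eta\in(0,1)$, $\beta_1$, and $\rho>1$ with

$$\beta<\beta_1<(1-\eta)\alpha_1,\qquad\rho^2<|1-\omega k|.$$

Define

$$D=\Big\lfloor\frac{(1-\eta)\log n}{\log q}\Big\rfloor,\qquad T=\Big\lceil\frac{2\log n}{\log\rho}\Big\rceil,\qquad N=D+4T+1.$$

Finally, fix $q_0\in(1,q)$, independent of $n$, so close to $1$ that $q_0^{N-D}\le n^{\eta/2}$.

### 4.2 The Network

Let $\pi_j=q^j$ for $j\le D$ and $\pi_j=q^Dq_0^{j-D}$ for $D<j\le N$. *Level $j$* consists of $n_j=\lceil\pi_j\rceil$ agents, and level $0$ is agent 1. The levels use $o(n)$ agents. The others form a *reservoir*.

Identify the agents of level $j$ with the $n_j$ equal subintervals of $[0,1]$. Join an agent $I$ of level $j$ to an agent $I'$ of level $j+1$ with weight $c_j|I\cap I'|$, where

$$c_j=\frac{\delta q^{j+1}}{1+q}\quad(j<D),\qquad c_j=\varepsilon_0\pi_j\quad(D\le j<N).$$

On the union of level $N$ and the reservoir, place a $4$-regular graph whose Laplacian spectral gap is at least an absolute positive constant. Such graphs exist for every sufficiently large size [17]. Give its edges weight $\varepsilon_0$.

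**Lemma 5.** *For a small constant $\varepsilon_0>0$, this network satisfies Item 1 of Theorem 2, with $\sigma$ independent of $n$.*

*Proof.* See Appendix D. ∎

If $\varphi$ is constant on each level, then on level $j<N$, with $c_{-1}=0$,

$$(K\varphi)_j=\frac{c_{j-1}(\varphi_j-\varphi_{j-1})+c_j(\varphi_j-\varphi_{j+1})}{n_j}.\tag{14}$$

### 4.3 Peaking of the Multiplier

For Problem (3), set $U^t=\gamma(x^t,z^t)$, $X_t=\gamma x_1^t$, and $\Lambda_t=\gamma\lambda_1^t$. Let $\mathbf e$ be the coordinate vector of $x_1$. Then (2) becomes

$$U^{t+1}=A_\gamma U^t-\Lambda_tX_t\mathbf e,\qquad\Lambda_{t+1}=\max\{0,\Lambda_t+\tfrac12(X_t^2-\gamma^2)\},\tag{15}$$

where $A_\gamma=A-\gamma\operatorname{diag}(I,0)$. Clearly $\|A_\gamma\|_\infty\le5$. In coordinates that diagonalize $M$, the matrix $A$ has Euclidean norm at most $1$. Therefore, for small $\gamma_0$,

$$\|A_\gamma^t\|\le Ce^{C\gamma_0t}\le C\rho^{t/2}.\tag{16}$$

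**Lemma 6.** *Let $\kappa=(\beta_1-\beta)/7$, let $\gamma_0$ be small, and let $\gamma\in[n^{-\beta},\gamma_0]$. Some solution with $\|(x^0,z^0)\|_\infty\le1/2$ and $\lambda^0=0$ satisfies $\Lambda_t\ge n^\kappa$ for all $T<t\le2T$.*

*Proof.* Set $\varphi_0=1$, determine $\varphi_1,\dots,\varphi_D$ from $(K\varphi)_j=k\varphi_j$ for $j<D$, and let $\varphi$ vanish elsewhere. By (14), the coefficients of this recurrence do not depend on $n$. As $j\to\infty$, they converge to those of

$$\varphi_{j-1}+q\varphi_{j+1}=2e^a\cosh(sa+\mathrm i\xi)\,\varphi_j.$$

The characteristic roots are $e^{-a\pm(sa+\mathrm i\xi)}$, and their largest modulus is $q^{-\alpha_1}$. For any $\alpha_2<\alpha_1$, the transfer matrices thus eventually have norm at most $q^{-\alpha_2}$ in a suitable fixed norm. Hence $|\varphi_j|\le Cq^{-\alpha_2j}$. Take $\alpha_2=\beta_1/(1-\eta)$. Since $(K-k)\varphi$ is supported on levels $D$ and $D+1$,

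$$\|(K-k)\varphi\|_\infty\le Cn^{-\beta_1}.$$

For small $\gamma_0$, the $2\times2$ matrix $I-kM-\gamma\operatorname{diag}(1,0)$ has an eigenvalue $\zeta$ with $|\zeta|\ge\rho^2$. Its eigenvector is $\psi=(1,bk/(\zeta-1))$. The vector

$$r=(\zeta-A_\gamma)(\psi\otimes\varphi)=M\psi\otimes(K-k)\varphi$$

satisfies $\|r\|_\infty\le Cn^{-\beta_1}$. By (16), the Neumann series converges and gives

$$1=\sum_{t\ge0}\zeta^{-t-1}\,\mathbf e^\top A_\gamma^tr.$$

Hence $|\mathbf e^\top A_\gamma^{t_0}r|\ge(1-1/\rho)\rho^{t_0}$ for some $t_0$. The left side is at most $C\sqrt n\rho^{t_0/2}$, so $t_0\le T$. Rescaling the real or the imaginary part of $r$ yields initial data as in the statement, with

$$|\mathbf e^\top A_\gamma^{t_0}U^0|\ge c\gamma n^{\beta_1}\ge cn^{7\kappa}.$$

Along the corresponding solution of (15), let $Y=\max_{t\le t_0}|X_t|$. Then $\Lambda_t\le TY^2$ for $t\le t_0$. Variation of constants and (16) give

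$$cn^{7\kappa}\le Y+Ce^{C\gamma_0T}T^2Y^3.$$

Choose $\gamma_0$ so that $e^{C\gamma_0T}\le n^{3\kappa}$. Then $Y\ge n^\kappa$, so $\Lambda_t\ge(n^{2\kappa}-1)/2$ at some time $t\le T+1$. The claim follows because $\Lambda_t$ decreases by at most $1/2$ per step. ∎

### 4.4 From Peaking to Divergence

*Step 1: an escape condition.* Put $S_t=\max\{1,\|U^t\|_\infty\}$, and suppose that at some time

$$\Lambda_t|X_t|\ge10S_t.\tag{17}$$

Then $|X_{t+1}|\ge5S_t$, while every other entry of $U^{t+1}$ is at most $5S_t$ in modulus. So $S_{t+1}=|X_{t+1}|$. Also $\Lambda_{t+1}\ge10$: either $|X_t|\ge\gamma$ and $\Lambda_{t+1}\ge\Lambda_t\ge10$, or $\Lambda_t\ge10/\gamma\ge20$. Thus (17) persists and $|X_t|\to\infty$.

Assume, for a contradiction, that no solution with $\|(x^0,z^0)\|_\infty\le1$ and $\lambda^0=0$ ever satisfies (17). Then all these solutions obey $S_{t+1}\le15S_t$, and hence

$$|X_t|\le15^t,\qquad\Lambda_t\le15^{2t}.\tag{18}$$

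*Step 2: a regular time window.* Consider the solution of Lemma 6. Call $t\in(T,2T)$ *exceptional* if $|X_t|>\Lambda_t/4$. If $t<t'$ are exceptional, then $\Lambda_{t'}\ge\Lambda_t^2/32-T\ge\Lambda_t^{3/2}$. Since $n^\kappa\le\Lambda_t\le n^C$ on this interval, the number of exceptional times is bounded independently of $n$. So there are $\tau>T$ and $W\ge cT$, with $\tau+W\le2T$, such that

$$|X_t|\le\Lambda_t/4\qquad(\tau\le t<\tau+W).\tag{19}$$

*Step 3: a delayed perturbation.* Choose $v\in\mathbb R^2$ of length $1/2$ such that $M^\tau v$ is a multiple of $(1,0)$. For $\vartheta\in[-1,1]$, add $\vartheta v$ to the initial state $(x_i^0,z_i^0)$ of every agent of level $\tau$. All the resulting solutions satisfy (18).

The perturbation first reaches agent 1 at time $\tau$. So $U^\tau$ is affine in $\vartheta$, and $\Lambda_\tau\ge n^\kappa$ does not depend on $\vartheta$. During the next $W$ steps, $\Lambda_t$ stays positive, and (15) is a quadratic map. Consequently, $X_{\tau+W}$ is a polynomial in $\vartheta$ of degree at most $2^W$.

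Let a dot denote the derivative at $\vartheta=0$. Bernstein's inequality $|P'(0)|\le\deg P\cdot\max_{[-1,1]}|P|$ gives

$$|\dot X_{\tau+W}|\le2^W15^{2T}\le n^C.$$

We show that this derivative is in fact larger than every power of $n$.

*Step 4: the perturbation at its arrival.* The vector $\dot U^\tau=A_\gamma^\tau\dot U^0$ is constant on levels and is supported on levels at most $2\tau<N$. By (14), $A_\gamma$ acts on such vectors as a block tridiagonal matrix with bounded blocks. The block of an *inward* step, from level $j+1$ to level $j$, is $p_jM/b$, where $p_j=bc_j/n_j\in[c,1]$.

All positive and negative powers of $M/b$ are uniformly bounded, since it has two distinct eigenvalues of modulus $1$. With $\Gamma=\gamma\prod_{j<\tau}p_j$, we obtain

$$|\dot X_\tau|\ge c\Gamma\ge n^{-C},\qquad\dot z_1^\tau=0.$$

The value of $\dot U^\tau$ on level $l\ge1$ is a sum over walks of length $\tau$ from level $\tau$ to level $l$. Such a walk has at most $l$ steps that are not inward, so there are at most $(2\tau+1)^l$ walks. Each walk contains at most $l+1$ runs of inward steps, and it steps from $j+1$ to $j$ for every $l\le j<\tau$. Since $c\le p_j\le1$, its contribution is at most $C^{l+1}\Gamma$.

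The entries of $\dot U^\tau$ on level $l$ are therefore at most $T^{2l}|\dot X_\tau|$ in modulus. Let $\|\cdot\|_*$ be the sup norm with weight $T^{-2l}$ on level $l$, counting the reservoir as level $N$. We have shown that $\|\dot U^\tau\|_*=|\dot X_\tau|$. Moreover, $\|A_\gamma\|_*\le5T^2$.

*Step 5: expansion.* We claim that $\|\dot U^t\|_*=|\dot X_t|$ and $|\dot\Lambda_t|\le|\dot X_t|$ throughout the window. This holds at $t=\tau$. If it holds at time $t$, differentiating (15) and using (19) gives

$$|\dot X_{t+1}|\ge(\Lambda_t-|X_t|-5T^2)|\dot X_t|\ge\tfrac12\Lambda_t|\dot X_t|.$$

Every other weighted entry of $\dot U^{t+1}$ is at most $5T^2|\dot X_t|$, and $|\dot\Lambda_{t+1}|\le(1+\Lambda_t/4)|\dot X_t|$. Both bounds are below $\frac12\Lambda_t|\dot X_t|$, so the claim propagates. Hence

$$|\dot X_{\tau+W}|\ge n^{-C}(n^\kappa/2)^{cT}.$$

As $T\to\infty$ with $n$, this contradicts Step 3 and proves Theorem 2. ∎

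## 5 Conclusions

A spectral gap makes the network dynamics fast in mean square, but a local constraint responds to the state of a single agent. This mismatch forces the stepsize of the algorithm in [1] to decrease as $n^{-\alpha(\delta)+o(1)}$ in the worst case. Lazy weights improve the exponent from $1/2$ to at most $1/3$, and smaller weights improve it to $1/4$. Replacing $b=1$ by $b=1/2$ removes the polynomial loss, with no additional memory or communication. The power of $\log n$ in (8) has not been optimized.

## Appendix A. Proof of Lemma 1

Let $b\in(1/2,1]$ and let $\omega$ be as in Section 4.1, so that $\operatorname{Re}\omega=1/2$ and $|\omega|=b$. Choose $\xi$ with $sa+\mathrm i\xi=2sa\bar\omega$. As $a\to0$,

$$\operatorname{Re}(\omega\chi_s)=\frac{a^2}4(1-4b^2s^2)+O(a^4).\tag{20}$$

Thus $|1-\delta\omega\chi_s|>1$ for small $a>0$ whenever $s>1/(2b)$.

From now on $b=1$, so no $s>1/2$ is admissible. Condition (7) reads

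$$\delta|\chi_s|^2\le\operatorname{Re}\chi_s-\sqrt3\operatorname{Im}\chi_s,\tag{21}$$

which weakens as $\delta$ decreases. Write $Z=\cosh a$.

*The case $s=1/2$.* Put $u=\sinh(a/2)$, $v=\cosh(a/2)$, $r=v-\cos\xi\ge0$, and $w=\sqrt3u+\sin\xi$. Using $Z=u^2+v^2$ and $v^2-u^2=1$, one finds

$$Z^2|\chi_s|^2=r(r+4u^2v),\qquad2Z(\operatorname{Re}\chi_s-\sqrt3\operatorname{Im}\chi_s)=r^2+w^2.$$

So (21) becomes

$$2\delta\,r(r+4u^2v)\le Z(r^2+w^2).\tag{22}$$

The identity $\sin^2\xi+\cos^2\xi=1$ gives $4u^2=2vr+2\sqrt3uw-r^2-w^2$. Hence

$$r(r+4u^2v)\le r^2+2v^2r^2+2\sqrt3uvrw\le(1+2v^2+u^2)r^2+3v^2w^2=3v^2(r^2+w^2).$$

Since $v^2\le Z$, this proves (22) for $\delta\le1/6$. Conversely, take $w=0$, $\cos\xi>0$, and $u\to0$. Then $r\sim2u^2$, and (22) forces $6\delta\le1$. So $s=1/2$ is admissible exactly when $\delta\le1/6$.

*The case $s=1/3$, $\delta=1/2$.* Now put $u=\sinh(a/3)$, so that $Z=\sqrt{1+u^2}(1+4u^2)\ge4u$. With $y=-\sin\xi\in[-1,1]$, Condition (21) becomes

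$$u^2-y^2+2\sqrt3uZy\le Z^2-1=u^2(3+4u^2)^2.$$

If $\sqrt3uZ\ge1$, the worst case is $y=1$. The inequality then follows from $u^2+2\sqrt3uZ\le(\frac1{16}+\frac{\sqrt3}2)Z^2\le Z^2$.

Otherwise $u^2<1/4$. The left side is at most $u^2(1+3Z^2)$, and

$$(3+4u^2)^2-1-3Z^2=5-3u^2-56u^4-48u^6\ge0.$$

Therefore $s=1/3$ is admissible for all $\delta\le1/2$. ∎

## Appendix B. Proof of Lemma 3

Let $u^\star=(x^\star,z^\star,\lambda^\star)$, and let tildes denote deviations from $u^\star$.

*Bounds on $V_{u^\star}$.* By (5) and Taylor's formula,

$$H=\tfrac12\langle\tilde x,K\tilde x\rangle+b\langle\tilde z,K\tilde x\rangle+\gamma\langle\tilde\lambda,J\tilde x\rangle+\gamma\mathcal R,\qquad-\tfrac L2\|\tilde x\|^2\le\mathcal R\le C(1+\|\lambda\|_\infty)\|\tilde x\|^2.$$

On the eigenspace of $K$ with eigenvalue $k\in[0,1)$, the terms of $V_{u^\star}$ in $(\tilde x,\tilde z)$ that carry no factor $\gamma$ are

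$$\Big(\frac12-\frac{(1-\sigma)k}4+\frac{b^2k^2}4\Big)\tilde x^2+\frac12\tilde z^2+\frac{1+\sigma}2bk\,\tilde x\tilde z.$$

The cross term is at most $\frac14b^2k^2\tilde x^2+\frac{25}{64}\tilde z^2$ in modulus. So this form lies between $\frac7{64}(\tilde x^2+\tilde z^2)$ and $\tilde x^2+\tilde z^2$. Both bounds on $V_{u^\star}$ follow for small $\varepsilon$.

*The increment.* Let $F(x)=(\nabla f_i(x_i))_i$ and $G(x)=g(x)-g(x^\star)$. The projection inequality $\langle\Delta\lambda-\gamma g(x),\tilde\lambda^+\rangle\le0$ and $\langle\lambda^\star,g(x^\star)\rangle=0$ give

$$\Delta\tfrac12\|\tilde\lambda\|^2\le\gamma\langle\tilde\lambda,G(x)\rangle+\gamma\langle\Delta\lambda,G(x)\rangle+\gamma\langle\lambda^+,g(x^\star)\rangle-\tfrac12\|\Delta\lambda\|^2.$$

Convexity of the constraints and $\lambda,\lambda^\star\ge0$ give

$$\langle\tilde x,\Phi(x,\lambda)-\Phi(x^\star,\lambda^\star)\rangle\ge\langle\tilde x,F(x)-F(x^\star)\rangle+\langle\tilde\lambda,G(x)\rangle.$$

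The terms $b\langle\tilde z,Kx\rangle$ in the increments of $\frac12\|\tilde x\|^2$ and $\frac12\|\tilde z\|^2$ cancel. Therefore

$$\begin{aligned}\Delta\tfrac12\|\tilde u\|^2\le{}&\Big\{-\langle x,Kx\rangle+\tfrac{b^2}2\|Kx\|^2+\tfrac12\|\Delta x\|^2\Big\}-\tfrac12\|\Delta\lambda\|^2\\&-\gamma\langle\tilde x,F(x)-F(x^\star)\rangle+\gamma\langle\Delta\lambda,G(x)\rangle+\gamma\langle\lambda^+,g(x^\star)\rangle.\end{aligned}$$

Next, $\nabla_xH=-\Delta x$, and $\gamma\Phi(\cdot,\lambda)$ is $C\varepsilon$-Lipschitz by (11). Updating first $x$ and then $(z,\lambda)$, we get

$$\Delta H\le\Big\{-\|\Delta x\|^2+\tfrac12\langle\Delta x,K\Delta x\rangle+b^2\langle Kx,Kx^+\rangle\Big\}+C\varepsilon\|\Delta x\|^2+\gamma\langle\Delta\lambda,G(x^+)\rangle.$$

Call the two expressions in braces $B_1$ and $B_2$, and let $\bar x=(x+x^+)/2$. Direct expansion gives

$$B_1+\tfrac12B_2-\tfrac14\Delta\langle x,(2K-b^2K^2)x\rangle=-\langle\bar x,(K-b^2K^2)\bar x\rangle\le-\sigma\langle\bar x,K\bar x\rangle.$$

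Also $B_2\le-\frac12\|\Delta x\|^2+\langle\bar x,K\bar x\rangle$. After adding $\frac\sigma2B_2$, these terms contribute to $\Delta V_{u^\star}$ at most

$$-\frac\sigma2\langle\bar x,K\bar x\rangle-\frac\sigma4\|\Delta x\|^2\le-\frac{\sigma^2}4\big(\|e\|^2+\|\Delta x\|^2\big),$$

where we used $\|e\|^2\le2\|\Pi\bar x\|^2+\frac12\|\Delta x\|^2$.

For the cost term, Assumption 1 gives

$$\langle\tilde x,F(x)-F(x^\star)\rangle\ge\mu|y|^2-2L|y|\|e\|-L\|e\|^2\ge\tfrac\mu2|y|^2-C\|e\|^2.$$

Finally, $|G_i(x)|\le C(|\tilde x_i|+|\tilde x_i|^2)$, so (11) implies

$$\gamma|G_i(x)|\le C(\gamma|y|+\varepsilon|e_i|).\tag{23}$$

By (2) and (11), $\gamma|\Delta x_i|\le C\varepsilon$. So (23) also holds for $G_i(x^+)$, with $e_i+\Delta x_i$ in place of $e_i$. By Young's inequality, the two terms containing $G$ contribute at most

$$\tfrac14\|\Delta\lambda\|^2+C\big(\gamma^2|y|^2+\varepsilon^2\|e\|^2+\varepsilon^2\|\Delta x\|^2\big).$$

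Since $\gamma\le\varepsilon\le c\sigma^2$ and $\langle\lambda^+,g(x^\star)\rangle\le0$, summing all contributions gives $\Delta V_{u^\star}\le-Q$. ∎

## Appendix C. Proof of Lemma 4

Fix $(i,j)$ and $0\le r\le t\le T+1$. In the first part of the proof, sums run over $\tau=r,\dots,t-1$. The $z$-update, (11), and Lemma 2 give

$$\gamma\Big\|\sum e^\tau\Big\|_\infty=\frac\gamma b\|K^\dagger(z^t-z^r)\|_\infty\le C\Theta\varepsilon\le C.\tag{24}$$

Let $a=\nabla g_{ij}(\theta^\star)$ and $\bar g(y)=g_{ij}(\theta^\star)+a^\top y$. For every agent $k$,

$$0\le g_{ij}(x_k)-\bar g(y)-a^\top e_k\le L(|y|^2+|e_k|^2).\tag{25}$$

We claim that $\gamma\sum\bar g(y^\tau)\le C$. If $g_{ij}(\theta^\star)\le-h$, then $\bar g(y)\le L^2|y|^2/(4h)$, and the claim follows from (12).

Otherwise, at least $hn$ agents hold this constraint. One of them, say $k$, has $|\lambda_k^t|\le h^{-1/2}\|\lambda^t\|\le C$. The multiplier update gives $\gamma\sum g_{ij}(x_k^\tau)\le|\lambda_k^t|$, and the claim follows from (24) and (25).

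Now let $r$ be the last time up to $t$ at which $\lambda_{ij}$ vanishes, or $r=0$ if there is none. By the claim, (12), (24), and (25),

$$\lambda_{ij}^t\le R+\gamma\sum g_{ij}(x_i^\tau)\le C(1+\gamma E_i^2).$$

For the second estimate, drop the indices and write $\lambda^{t+1}=\max\{0,\lambda^t-a_0+v_t\}$, where $a_0=-\gamma g_{ij}(\theta^\star)\ge0$ and $v_t=\gamma G_{ij}(x^t)$. Then $(\Delta\lambda^t)^2\le\Delta\lambda^t(v_t-a_0)$. If $\lambda^0=0$, summation gives

$$\sum_{t\le T}(\Delta\lambda^t)^2\le\sum_{t\le T}v_t\Delta\lambda^t-a_0\lambda^{T+1},$$

so $\|\Delta\lambda\|_{\ell^2}\le\|v\|_{\ell^2}$.

In general, replacing $(\lambda^0,v_0)$ by $(0,v_0+\lambda^0)$ leaves all later iterates unchanged. Hence $\|\Delta\lambda\|_{\ell^2}\le\|v\|_{\ell^2}+2R$. By (12) and (23), $\|v\|_{\ell^2}\le C(1+\varepsilon E_i)$. ∎

## Appendix D. Proof of Lemma 5

The ratios $n_{j+1}/n_j$ are bounded above and below, so the numbers of neighbors are bounded. Write $K=K'+K''$, where $K'$ contains the edges within levels $0,\dots,D$. Then $K'_{ii}\le\delta$ on levels below $D$, and $K'_{ii}\le\delta/(1+q)$ on level $D$. The diagonal of $K''$ vanishes below level $D$ and is at most $C\varepsilon_0$ elsewhere. Thus $K_{ii}\le\delta$ for small $\varepsilon_0$.

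Given $v\in\mathbb R^n$, view its restriction to level $j$ as a step function $V_j\in L^2[0,1]$. The edges between levels $j$ and $j+1$ contribute $c_jd_j^2$ to $v^\top Kv$, where $d_j=\|V_j-V_{j+1}\|_{L^2}$. From

$$d_j^2\le(1+q^{-1/2})\|V_j\|_{L^2}^2+(1+q^{1/2})\|V_{j+1}\|_{L^2}^2,$$

we obtain $\|K'\|\le\delta(1+1/\cosh a)$. Since $\|K''\|\le C\varepsilon_0$, (13) gives $\|K\|\le1-c$ for small $\varepsilon_0$.

For the lower bound, let $\bar v$ be the mean of $v$ on the union of level $N$ and the reservoir, and put $d_N=\|V_N-\bar v\|_{L^2}$. The gap of the $4$-regular graph and $c_j\ge c\pi_j$ give

$$v^\top Kv\ge c\Big(\sum_{j\le N}\pi_jd_j^2+\sum_{i\in\text{reservoir}}|v_i-\bar v|^2\Big).$$

By the triangle inequality,

$$\sqrt{\pi_j}\,\|V_j-\bar v\|_{L^2}\le\sum_{l=j}^Nq_0^{-(l-j)/2}\sqrt{\pi_l}\,d_l.$$

Young's convolution inequality and $n_j\le2\pi_j$ now yield $\sum_i|v_i-\bar v|^2\le Cv^\top Kv$. So the graph is connected, and its spectral gap is bounded below independently of $n$. ∎
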